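\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hen}{\mathbb{H}}
\newcommand{\hen}{\mathrm{h}}
\newcommand{\Imu}{\mathbb{I}}
\newcommand{\Csum}{C_{\mathrm{sum}}}

\begin{document}

\title{A Short Proof of Chen's Optimality Theorem for Secure Communication Without Cooperative Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user Gaussian interference channel with confidential messages. Chen proved that, if the link strengths satisfy two inequalities, then Gaussian wiretap coding with interference treated as noise comes within a constant gap of the secure sum capacity. For a symmetric channel, the inequalities say that the cross links are at most $2/3$ as strong as the direct links in decibel scale. We give a simpler proof. Replacing the interference and noise at a receiver by an independent copy reduces the converse to one four-line entropy calculation and one variance calculation. Under the same conditions, the guaranteed gap falls from $10$ bits to less than $7.2$ bits. The same four lines prove Chen's exact result for the linear deterministic channel under the corresponding conditions.
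\end{abstract}

\section{Introduction}

Information-theoretic secrecy begins with Shannon's analysis of ciphers \cite{Shannon} and with Wyner's discovery that channel noise can take the place of a key \cite{Wyner}. The secure capacity of a single link was determined for discrete channels in \cite{CK} and for Gaussian channels in \cite{LH}. In the interference channel with confidential messages \cite{LMSY}, two links share a medium and each receiver is an eavesdropper on the other link. A transmitter can then protect its neighbor by sending a jamming signal. Such cooperative jamming \cite{TY} attains the optimal secure degrees of freedom for almost all channel gains \cite{XU14,XU15}.

Chen \cite{Chen17} found a regime in which jamming gains at most a constant. If the link strengths satisfy conditions \eqref{eq:condG} below, Gaussian wiretap codebooks with interference treated as noise (the GWC-TIN scheme) come within $10$ bits of the secure sum capacity \cite[Theorem~3 and Remark~3]{Chen17}. In the deterministic model of \cite{ADT}, the analogous scheme is exactly optimal under analogous conditions \cite[Theorem~1]{Chen17}. A version for real channels appears in \cite{Chen18}.

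The achievability is standard, and the substance of these results is the converse. It comes down to bounding $\hen(y_2|w_1)-\hen(y_1|w_1)$, where $y_k$ is the output at receiver~$k$ and $w_1$ is the first message. For this purpose, \cite{Chen17} introduces a rescaled version of the first input with an artificial Gaussian noise added. It expands the entropy difference into a mutual information and four conditional entropies, and estimates the four entropies separately. The same auxiliary signal is used in later work on the wiretap channel with a helper \cite{CG}.

In this work we do without that signal. Write $y_1=g_{11}x_1+s_1$, where $s_1$ is the interference plus noise, and put $u_1=g_{11}x_1+s_1'$, where $s_1'$ is an independent copy of $s_1$. Since $(w_1,u_1)$ has exactly the distribution of $(w_1,y_1)$, no estimate is needed to relate $u_1$ to the true output. Expanding a single mutual information in two ways gives
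\[
\hen(y_2|w_1)-\hen(y_1|w_1)\le \hen(y_2|u_1,s_1)-\hen(z_1),
\]
where $z_1$ is the noise. It then suffices to predict $y_2$ linearly from $u_1$ and $s_1$. The argument covers both channel models at once, and the resulting Gaussian bound has no additive constant.

Several ingredients are borrowed. The reduction to entropy differences, and the plan of predicting $y_2$ from one observation of each input, are Chen's \cite{Chen17}. The signal $s_1$ is the genie signal of Etkin, Tse and Wang \cite{ETW}. Telatar and Tse \cite{TT} use a copy of it that is conditionally independent given the input; in our copy the input is redrawn too. The entropy calculation follows the pattern of the proofs of the entropic Ruzsa triangle inequality \cite{Tao,KM}. What we add is the use of $u_1$ in this converse. We use no result from these papers.

Section~\ref{sec:model} sets up the two models and their schemes, and Section~\ref{sec:main} states the results. Section~\ref{sec:common} proves the entropy bound, which is evaluated in Sections~\ref{sec:det} and~\ref{sec:gauss}. Section~\ref{sec:concl} concludes. The appendices contain the wiretap coding argument and the symmetric deterministic case. We write $\Imu$, $\Hen$ and $\hen$ for mutual information, entropy and differential entropy, all in bits, and $(a)^+=\max\{a,0\}$. The indices $k,\ell$ always satisfy $\{k,\ell\}=\{1,2\}$. A signal written without a time index is the whole block of length $n$.

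\section{System models and preliminaries}\label{sec:model}

The models and schemes are those of \cite{Chen17}.

\subsection{Gaussian interference channel}

At time $t=1,\dots,n$, receiver~$k$ observes
\begin{equation}\label{eq:channel}
y_k(t)=g_{kk}x_k(t)+s_k(t),\qquad s_k(t)\triangleq g_{k\ell}x_\ell(t)+z_k(t).
\end{equation}
The complex gains have arbitrary fixed phases and satisfy $|g_{ij}|^2=P^{\alpha_{ij}}$, with $P\ge1$ and $\alpha_{ij}\ge0$. The inputs obey $\E|x_k(t)|^2\le1$. Each noise sequence is i.i.d.\ $\mathcal{CN}(0,1)$ and independent of the messages and inputs.

Transmitter~$k$ holds a message $w_k$, uniform on $\lceil 2^{nR_k}\rceil$ values, and encodes it using private randomness. Thus $(w_1,x_1)$ and $(w_2,x_2)$ are independent. Receiver~$k$ computes an estimate $\hat w_k$ from $y_k$. We call this an \emph{$(n,\epsilon)$ code} if
\begin{equation}\label{eq:code}
\Pr[\hat w_k\ne w_k]\le\epsilon,\qquad \Imu(w_k;y_\ell)\le n\epsilon,\qquad k=1,2.
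\end{equation}
The pair $(R_1,R_2)$ is achievable if, for every $\epsilon\in(0,1)$, such codes exist for all large $n$. The secure sum capacity $\Csum$ is the supremum of $R_1+R_2$ over achievable pairs. Each condition in \eqref{eq:code} involves only one output, so we may take $z_1$ and $z_2$ independent.

\subsection{Deterministic interference channel}

Let $m_{ij}$ be nonnegative integers with maximum $q$. The symbols now lie in $\mathbb F_2^q$, with positions numbered $1,\dots,q$ from the top. The channel is again \eqref{eq:channel}, with addition modulo~$2$ and
\[
g_{ij}=S^{q-m_{ij}},\qquad z_k=0,
\]
where $S$ shifts a vector down by one position. So $g_{ij}$ moves the top $m_{ij}$ bits of a vector to the bottom and fills the other positions with zeros. There is no power constraint. Codes and $\Csum$ are defined as above.

\subsection{A scheme without jamming for the deterministic channel}\label{sec:wocj}

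Transmitter~$k$ puts message bits in the positions $i$ with $m_{\ell k}<i\le m_{kk}$, and zeros elsewhere. These bits reach receiver~$k$, and $g_{\ell k}x_k=0$. There is no interference and no leakage, so the rates $R_k=(m_{kk}-m_{\ell k})^+$ are achievable. As in \cite{Chen17}, we call this the WoCJ (without cooperative jamming) scheme.

\subsection{A scheme without jamming for the Gaussian channel}

In the GWC-TIN scheme, transmitter~$k$ uses a Gaussian wiretap codebook of power $P^{-\alpha_{\ell k}}$. Its signal reaches receiver~$\ell$ with power $1$ and receiver~$k$ with power
\[
r_k\triangleq P^{\alpha_{kk}-\alpha_{\ell k}} .
\]
By treating interference as noise, receiver~$k$ can decode at rates up to $\log(1+r_k/2)$. One bit of this rate is spent on randomization, which leaves the secure rates
\begin{equation}\label{eq:ach}
R_k=\bigl(\log(1+r_k/2)-1\bigr)^+,\qquad k=1,2.
\end{equation}
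The transmitters make no use of the phases. Appendix~\ref{app:ach} gives the standard proof that \eqref{eq:ach} is achievable.

\section{Main results}\label{sec:main}

\subsection{The deterministic channel}

The first result is \cite[Theorem~1]{Chen17}.

\begin{theorem}\label{thm:det}
Suppose that the deterministic channel satisfies
\begin{equation}\label{eq:condD}
\begin{aligned}
m_{22}+(m_{11}-m_{12})^+&\ge m_{21}+m_{12},\\
m_{11}+(m_{22}-m_{21})^+&\ge m_{21}+m_{12}.
\end{aligned}
\end{equation}
Then $\Csum=(m_{11}-m_{21})^++(m_{22}-m_{12})^+$, and the WoCJ scheme achieves it.
\end{theorem}

\begin{proof}
Section~\ref{sec:wocj} gives the achievability. For the converse, see Lemma~\ref{lem:det} and Remark~\ref{rem:det}.
\end{proof}

We also recover the characterization of optimality in \cite[Theorem~2]{Chen17}.

\begin{corollary}\label{cor:sym}
Let $m_{11}=m_{22}=m_d\ge1$ and $m_{12}=m_{21}=m_c$, and suppose that $\Csum>0$. Then the WoCJ scheme achieves $\Csum$ if and only if $m_c/m_d\le2/3$.
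\end{corollary}

\begin{proof}
Here \eqref{eq:condD} is equivalent to $3m_c\le 2m_d$, so Theorem~\ref{thm:det} gives sufficiency. Necessity is shown in Appendix~\ref{app:sym}.
\end{proof}

\subsection{The Gaussian channel}

The main theorem is \cite[Theorem~3]{Chen17}, with a smaller upper bound.

\begin{theorem}\label{thm:gauss}
Suppose that the Gaussian channel satisfies
\begin{equation}\label{eq:condG}
\begin{aligned}
\alpha_{22}+(\alpha_{11}-\alpha_{12})^+&\ge \alpha_{21}+\alpha_{12},\\
\alpha_{11}+(\alpha_{22}-\alpha_{21})^+&\ge \alpha_{21}+\alpha_{12}.
\end{aligned}
\end{equation}
Then, with $r_1=P^{\alpha_{11}-\alpha_{21}}$ and $r_2=P^{\alpha_{22}-\alpha_{12}}$,
\begin{equation}\label{eq:main}
\log\Bigl(1+\frac{r_1}{2}\Bigr)+\log\Bigl(1+\frac{r_2}{2}\Bigr)-2
\;\le\;\Csum\;\le\;\log(1+3r_1)+\log(1+3r_2).
\end{equation}
The GWC-TIN scheme achieves at least the lower bound, and hence comes within $2\log12<7.2$ bits of $\Csum$.
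\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:ach}. For the upper bound, see Lemma~\ref{lem:gauss} and Remark~\ref{rem:gauss}. Since $1+3r\le6(1+r/2)$, the two bounds differ by at most $2\log6+2=2\log12$.
\end{proof}

The upper bound stated in \cite{Chen17} equals $\log(4+8r_1)+\log(4+8r_2)$, so \eqref{eq:main} implies it. Dividing \eqref{eq:main} by $\log P$ gives the secure sum generalized degrees of freedom.

\begin{corollary}
Under \eqref{eq:condG}, and in particular if $\alpha_{11}=\alpha_{22}$ and $\alpha_{12}=\alpha_{21}\le\frac23\alpha_{11}$,
\[
\lim_{P\to\infty}\frac{\Csum}{\log P}=(\alpha_{11}-\alpha_{21})^++(\alpha_{22}-\alpha_{12})^+ .
\]
\end{corollary}

\section{A bound for both channels}\label{sec:common}

For the deterministic channel, read $\hen$ as $\Hen$ throughout this section. For the Gaussian channel, all the differential entropies below are finite, because each signal has finite power and contains Gaussian noise independent of the conditioning.

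Fix a code. Let $s_k'$ have the same distribution as the block $s_k$ and be independent of all the messages, inputs and noises. Define
\begin{equation}\label{eq:u}
u_k\triangleq g_{kk}x_k+s_k' .
\end{equation}
Both $s_k$ and $s_k'$ are independent of $(w_k,x_k)$. Hence $(w_k,u_k)$ has the same distribution as $(w_k,y_k)$.

\begin{lemma}\label{lem:common}
In either model, every $(n,\epsilon)$ code satisfies
\[
n(1-\epsilon)(R_1+R_2)-2n\epsilon-2\le
\bigl[\hen(y_2|u_1,s_1)-\hen(z_1)\bigr]+\bigl[\hen(y_1|u_2,s_2)-\hen(z_2)\bigr].
\]
\end{lemma}

\begin{proof}
By Fano's inequality and \eqref{eq:code},
\[
n(1-\epsilon)R_k-n\epsilon-1\le\Imu(w_k;y_k)-\Imu(w_k;y_\ell).
\]
When we sum over $k$, the unconditional entropies on the right cancel, as in \cite{Chen17}, and leave
\begin{equation}\label{eq:diff}
\bigl[\hen(y_2|w_1)-\hen(y_1|w_1)\bigr]+\bigl[\hen(y_1|w_2)-\hen(y_2|w_2)\bigr].
\end{equation}
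Now
\begin{align}
\hen(y_2|w_1)-\hen(y_2|u_1,s_1)
&\le \Imu(y_2;u_1,s_1|w_1)\label{eq:c1}\\
&=\hen(u_1,s_1|w_1)-\hen(u_1,s_1|y_2,w_1)\nonumber\\
&\le \hen(u_1|w_1)+\hen(s_1)-\hen(u_1,s_1|x_1,x_2,y_2,w_1)\label{eq:c2}\\
&=\hen(y_1|w_1)+\hen(s_1)-\hen(s_1')-\hen(z_1).\label{eq:c3}
\end{align}
Steps \eqref{eq:c1} and \eqref{eq:c2} hold because conditioning reduces entropy. In \eqref{eq:c3} we use the equality of distributions noted above. We also subtract the known inputs from $(u_1,s_1)$. This leaves $s_1'$ and $z_1$, which are independent of each other and of $(x_1,x_2,y_2,w_1)$.

Since $\hen(s_1')=\hen(s_1)$, the first bracket of \eqref{eq:diff} is at most $\hen(y_2|u_1,s_1)-\hen(z_1)$. Exchanging the users bounds the second bracket.
\end{proof}

\section{Converse for the deterministic channel}\label{sec:det}

Lemma~\ref{lem:common} gives the sum-rate bound of \cite{Chen17} by counting bits.

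\begin{lemma}\label{lem:det}
For the deterministic channel with any $m_{ij}$, we have $\Csum\le D_1+D_2$, where
\[
D_k\triangleq\max\bigl\{0,\ m_{kk}-m_{\ell k},\ m_{k\ell}-(m_{\ell\ell}-m_{\ell k})^+\bigr\}.
\]
\end{lemma}

\begin{remark}[Converse of Theorem~\ref{thm:det}]\label{rem:det}
Conditions \eqref{eq:condD} say that the third entry of each maximum is at most the second. Then $D_k=(m_{kk}-m_{\ell k})^+$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The vector $s_1(t)$ shows the top $m_{12}$ bits of $x_2(t)$. Its copy $s_1'(t)$ vanishes outside the bottom $m_{12}$ positions, so $u_1(t)$ shows the top $(m_{11}-m_{12})^+$ bits of $x_1(t)$. The other input bits affect only the bottom $D_2$ positions of $y_2(t)$. Hence $\Hen(y_2|u_1,s_1)\le nD_2$, and likewise $\Hen(y_1|u_2,s_2)\le nD_1$. Apply Lemma~\ref{lem:common} with $\Hen(z_k)=0$, and let $n\to\infty$ and then $\epsilon\to0$.
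\end{proof}

\section{Converse for the Gaussian channel}\label{sec:gauss}

Let $\gamma_k\triangleq P^{\alpha_{kk}}/(1+P^{\alpha_{k\ell}})$ be the signal-to-interference-plus-noise ratio at receiver~$k$ at full power.

\begin{lemma}\label{lem:gauss}
For the Gaussian channel with any link strengths, we have $\Csum\le\log V_1+\log V_2$, where
\begin{equation}\label{eq:V}
V_k\triangleq 1+\frac{P^{\alpha_{kk}}}{1+P^{\alpha_{\ell k}}}+\frac{P^{\alpha_{k\ell}}}{1+\gamma_\ell}.
\end{equation}
\end{lemma}

\begin{remark}[Converse of Theorem~\ref{thm:gauss}]\label{rem:gauss}
Since $P^{\alpha_{12}}\ge1$, we have $\gamma_1\ge\frac12P^{\alpha_{11}-\alpha_{12}}$, and so $1+\gamma_1\ge\frac12P^{(\alpha_{11}-\alpha_{12})^+}$. With the first condition in \eqref{eq:condG}, this gives
\[
V_2\le1+r_2+2P^{\alpha_{21}-(\alpha_{11}-\alpha_{12})^+}\le1+3r_2 .
\]
The second condition gives $V_1\le1+3r_1$ in the same way.
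\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $x$ and $\xi$ be independent scalars with variances at most $1$ and $N$. The linear estimate $\hat x=\bar g\,(gx+\xi)/(N+|g|^2)$ has error $(Nx-\bar g\xi)/(N+|g|^2)$, whose variance is at most $1/(1+|g|^2/N)$.

Estimate $x_2(t)$ in this way from $s_1(t)=g_{12}x_2(t)+z_1(t)$, with $N=1$. Estimate $x_1(t)$ from $u_1(t)=g_{11}x_1(t)+s_1'(t)$, with $N=1+P^{\alpha_{12}}$. The error in the resulting prediction of $y_2$ is
\[
\eta\triangleq y_2-g_{22}\hat x_2-g_{21}\hat x_1=z_2+g_{22}(x_2-\hat x_2)+g_{21}(x_1-\hat x_1).
\]
The three summands are independent, being functions of $z_2$, $(x_2,z_1)$ and $(x_1,s_1')$. At each time, their variances are at most the three terms of $V_2$. The Gaussian distribution maximizes entropy for a given variance, so
\[
\hen(y_2|u_1,s_1)-\hen(z_1)\le\hen(\eta)-n\log(\pi e)\le n\log V_2 .
\]
Likewise $\hen(y_1|u_2,s_2)-\hen(z_2)\le n\log V_1$. Apply Lemma~\ref{lem:common}, and let $n\to\infty$ and then $\epsilon\to0$.
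\end{proof}

\section{Conclusion and discussion}\label{sec:concl}

Chen's sufficient conditions for optimality without jamming follow, in both models, from the calculation \eqref{eq:c1}--\eqref{eq:c3}. In \cite{Chen17}, relating the artificial observation of the input to the true output takes a separate maximum-entropy estimate and costs two bits per user. The independent copy removes both the estimate and its cost.

The bound \eqref{eq:V} also has a simple reading. With $1+\gamma_\ell$ replaced by $1$, it is the sum-rate bound of \cite{ETW} for the channel without secrecy. Secrecy thus divides each interference term in that bound by one plus the signal-to-interference-plus-noise ratio at the other receiver. We have not addressed whether \eqref{eq:condD} or \eqref{eq:condG} is necessary for general link strengths.

\appendices

\section{Secure rates of the GWC-TIN scheme}\label{app:ach}

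This is the usual wiretap argument \cite{Wyner,LMSY,XU15}. It relies on the point-to-point random coding theorem \cite[Ch.~9]{CT}: on a complex Gaussian channel with signal-to-noise ratio $\sigma$, an i.i.d.\ Gaussian codebook of rate below $\log(1+\sigma)$ has error probability tending to zero, on average over messages and codebooks.

Take the rates \eqref{eq:ach}. A transmitter with $R_k=0$ stays silent, and below $k$ ranges over the others. Fix $\delta\in(0,1)$ and put $R'=1-\delta$. Choose $\rho<1$ so close to $1$ that
\[
R'<\log(1+\rho),\qquad R_k+R'<\log(1+\rho r_k/2).
\]
Transmitter~$k$ draws a private uniform index $w_k'$ of rate $R'$ and sends the codeword $x_k(w_k,w_k')$. All codeword entries are generated independently from $\mathcal{CN}(0,\rho P^{-\alpha_{\ell k}})$. For the random codebooks, the following hold as $n\to\infty$.
\begin{enumerate}
\item Receiver~$k$ decodes $(w_k,w_k')$ with vanishing average error. Indeed, averaged over the other codebook, $s_k$ is white Gaussian noise of variance at most $2$.
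\item Given $w_k$, the index $w_k'$ can be decoded from $s_\ell=g_{\ell k}x_k+z_\ell$ with vanishing average error, because this channel has signal-to-noise ratio $\rho$.
\item With probability $1-O(n2^{-nR'})$, the average of $|x_k(t)|^2$ over the codewords is at most $P^{-\alpha_{\ell k}}\le1$ for every $t$. This follows from Chebyshev's inequality and a union bound.
\end{enumerate}
By Markov's inequality, we can fix codebooks that satisfy the power bound in 3) and for which the errors in 1) and 2) vanish. The output $y_\ell$ is $s_\ell$ plus a signal independent of $(w_k,s_\ell)$. Therefore
\[
\Imu(w_k;y_\ell)\le\Imu(w_k;s_\ell)=\Imu(w_k,w_k';s_\ell)-\Imu(w_k';s_\ell|w_k)\le n-nR'+o(n)=n\delta+o(n),
\]
where the first term is bounded using $\E|s_\ell(t)|^2\le2$, and the second using 2) and Fano's inequality. Taking $\delta<\epsilon$ gives $(n,\epsilon)$ codes for all large $n$.

\section{Necessity in Corollary~\ref{cor:sym}}\label{app:sym}

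Let $\alpha=m_c/m_d>2/3$. If $\alpha=1$, then $y_1=y_2$. If $\alpha\ge2$, then $y_\ell$ determines $g_{kk}x_k$, and $w_k\to g_{kk}x_k\to y_k$ is a Markov chain. In both cases $\Imu(w_k;y_k)\le\Imu(w_k;y_\ell)$, so $\Csum=0$, which the corollary excludes.

In the remaining cases, $\Delta=|m_d-m_c|$ satisfies $\Delta\ge1$ and $2\Delta+1\le m_c$. We improve on the WoCJ scheme with a one-bit version of the jamming in \cite{GTJ}. Transmitter~1 adds a message bit $a$, and transmitter~2 adds a fresh uniform bit $v$. If $\alpha<1$, put $a$ in position $1$ and $v$ in position $\Delta+1$. If $\alpha>1$, exchange these two positions.

Of the new bits, receiver~2 sees only $a\oplus v$, in position $\Delta+1$. Receiver~1 sees them separately, in the two positions $1$ and $2\Delta+1$. The WoCJ bits, if any, are sent and received in positions $i>m_c$, so they are unaffected. The secure sum rate therefore increases by one bit, and the WoCJ scheme is not optimal.

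Theorem~2 of \cite{Chen17} also lists the value of $\Csum$ for every $\alpha$. Its converse for $\alpha\le3/4$ is Lemma~\ref{lem:det}. The converse for larger $\alpha$ and the optimal jamming schemes are credited there to \cite{MM} and \cite{GTJ}. We neither use nor reprove them.

\end{document}
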